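\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{The exact scope of the connection between\\ Bayes optimal designs and the Group Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sagnol and Pauwels showed that Bayes $A$-optimal design is a least squares problem with a squared group lasso penalty, and asked about other criteria and about constrained weights. We determine all information functions that admit such a reformulation, with any loss whatsoever: it is necessary and sufficient that the criterion be concave in the covariance matrix. The reformulation then extends to arbitrary convex constraints on the weights and has no spurious local minimum. For orthogonally invariant criteria the loss is convex and smooth, and for $D$-optimality it has a closed form. For criteria such as $E$-optimality, we compute the best worst-case efficiency that a group lasso can achieve. We also prove linear convergence of proximal and block coordinate methods for a class that includes $A$- and $D$-optimality.
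\end{abstract}

\section{Introduction}

The subject of this paper is the design problem
\begin{equation}\label{eq:design}
\rho:=\min_{w\in W}\ \Psi\big(V(w)\big),\qquad V(w)=K^TM(w)^{-1}K,\qquad M(w)=\Sigma^{-1}+\frac1\tau\sum_{i=1}^m w_ia_ia_i^T .
\end{equation}
The regression vectors $a_i\in\R^n$ form the rows of a matrix $A$, the prior covariance $\Sigma$ is positive definite, and $K\in\R^{n\times r}$ has rank $r$. The constant $\tau=\sigma^2/N$ is the noise variance divided by the number of trials, and $W$ is a closed convex subset of the probability simplex $\Delta\subset\R^m$. If a fraction $w_i$ of the trials measures $a_i^T\theta$, then $V(w)$ is the covariance of the best linear estimator of $K^T\theta$, and $\Psi$ measures its size. See~\cite{Cha84,Puk93} for background.

For $\Psi=\tr$ and $W=\Delta$, which is Bayes $A_K$-optimality, Sagnol and Pauwels~\cite[Proposition~2.1]{SP19} proved that
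\begin{equation}\label{eq:SP}
\rho=\min_{X}\ \|(XA-K^T)\Sigma^{1/2}\|^2+\tau\,\Omega(X)^2,\qquad \Omega(X)=\sum_{i=1}^m\|x_i\|,
\end{equation}
where $x_i$ is the $i$th column of $X$ and $\|\cdot\|$ is the Euclidean (Frobenius) norm. The normalized column norms of a solution form an optimal design. They asked whether $D$-optimality, or problems with constrained weights, also have unconstrained convex reformulations. Sagnol and Pronzato~\cite{SP23} later made the correspondence between solutions two-sided, extended it to multiresponse experiments, and derived screening rules. Both papers treat criteria that are linear in $V$, with $W=\Delta$, and we know of no extension of~\eqref{eq:SP} beyond this case.

\medskip
Nonlinear criteria have been related to linear ones in other ways. Generalized Elfving theorems~\cite{Det93,DHS95} describe optimal designs through an auxiliary matrix, which is not known in advance. Sagnol and Harman~\cite{SH15} gave a second-order cone program for constrained $D$-optimality, built on a triangular matrix variable. Yu~\cite{Yu10} proved that the multiplicative algorithm is monotonic when $\Psi$ is concave, by linearizing $\Psi$ and minimizing in turn over the estimator, the linearization point and the weights. We use his linearization, which by itself does not give a jointly convex problem.

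\paragraph{Contribution and Organization.}
Our main result, Theorem~\ref{thm:main}, shows that Yu's condition is exactly what a group lasso reformulation requires. If $\Psi$ is concave, it suffices to replace the target $K^T$ in~\eqref{eq:SP} by a set of targets, and this set can be taken convex when $\Psi$ is orthogonally invariant. If $\Psi$ is not concave, then no function of $XA$, convex or not, can take the place of the least squares term. As an example of the positive part, Bayes $D$-optimality with $K=\Sigma=I$ becomes the convex problem
\begin{equation}\label{eq:Dintro}
\min_{w\in\Delta}\log\det V(w)=\min_{X\in\R^{n\times m}}\ \sum_{j<k}(XA)_{jk}^2+\sum_j\eta\big((XA)_{jj}\big)+\tau\,\Omega(X)^2,
\end{equation}
where $\eta$ is the smooth scalar function given in~\eqref{eq:eta}. Constraints on the weights change only the penalty. This answers both questions of~\cite{SP19}.

Section~\ref{sec:reform} derives the reformulation and states the main theorem. Section~\ref{sec:convex} completes its proof and measures the failure of the group lasso for convex invariant criteria. For $E$-optimality, the best efficiency that any loss can guarantee is $2/(1+\sqrt r)$. Section~\ref{sec:algos} gives convergence rates. In particular, it proves the linear convergence of block coordinate descent, which was observed numerically in~\cite{SP19}.

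\section{Problem Reformulation}\label{sec:reform}

\subsection{The Bayes $\Psi$-optimal design problem}

Let $\Sy^r_+$ and $\Sy^r_{++}$ be the cones of positive semidefinite and positive definite matrices, and let $\preceq$ be the Loewner order. A \emph{criterion} is a nondecreasing function $\Psi:\Sy^r_{++}\to\R$ such that $C\mapsto\Psi(C^{-1})$ is convex. The map $M\mapsto(K^TM^{-1}K)^{-1}$ is concave for the Loewner order~\cite[Chapter~3]{Puk93}. Hence $M\mapsto\Psi(K^TM^{-1}K)$ is convex on $\Sy^n_{++}$, and~\eqref{eq:design} is a convex problem.

An \emph{information criterion} is a function $\Psi(V)=1/\phi(V^{-1})$, where $\phi$ is an information function~\cite[Chapter~5]{Puk93}: it is positive, concave and homogeneous of degree one on $\Sy^r_{++}$. Such a $\phi$ is superadditive and nondecreasing, so $\Psi$ is a criterion. The \emph{efficiency} of a design $w$ is then $\rho/\Psi(V(w))$. We call $\Psi$ \emph{invariant} if $\Psi(OVO^T)=\Psi(V)$ for all orthogonal $O$.

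The standard examples are Kiefer's criteria $\Psi_p(V)=(\tr V^p)^{1/p}$ for $-1\le p\le\infty$, where $\Psi_0=\det^{1/r}$ and $\Psi_\infty=\lambda_{\max}$. The values $p=-1,0,1,\infty$ give $T$-, $D$-, $A$- and $E$-optimality. For $r\geq2$, the function $\Psi_p$ is concave if and only if $p\le1$. The characteristic criteria (see~\cite{Har27}), given by the $k$th root of the $k$th elementary symmetric function of the eigenvalues of $V$, are also invariant and concave~\cite{ML57}.

After deleting the points that no feasible design uses, we may assume that $W$ contains a positive vector. For $X\in\R^{s\times m}$ set
$$
J(X,w)=\sum_{i=1}^m\frac{\|x_i\|^2}{w_i},\qquad \Omega_W(X)^2=\min_{w\in W}J(X,w),
$$
with $0/0=0$ and $c/0=+\infty$ for $c>0$. Such penalties are studied in~\cite{MMP13}. Since $J$ is jointly convex and lower semicontinuous, the minimum is attained and $\Omega_W^2$ is a finite convex function. We say that $X$ \emph{induces} the designs that attain the minimum. By the Cauchy--Schwarz inequality, $\Omega_\Delta=\Omega$. For $W=\Delta$, a matrix $X\neq0$ induces only the design $w_i=\|x_i\|/\Omega(X)$, and $X=0$ induces every design.

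\medskip
We now define what counts as a group lasso reformulation. Fix $\Sigma$, $K$ and $\tau$. A \emph{loss} is any function $\ell:\R^{s\times n}\to\R\cup\{+\infty\}$, for any $s\geq 1$, such that
\begin{equation}\label{eq:GL}
\min_{X\in\R^{s\times m}}\ \ell(XA)+\tau\,\Omega(X)^2
\end{equation}
is finite and attained for all $m$ and all $A\in\R^{m\times n}$. The loss is \emph{exact} for $\Psi$ if, for all $m$ and $A$, the designs induced by the solutions of~\eqref{eq:GL} are precisely the solutions of~\eqref{eq:design} with $W=\Delta$. No relation between the optimal values is required. The results of~\cite{SP19,SP23} say that the least squares loss in~\eqref{eq:SP} is exact for the trace.

\subsection{Reformulation as an unconstrained problem}

For $L\in\R^{s\times r}$, a linear unbiased estimator of $LK^T\theta$ that applies the matrix $X$ to the averaged observations has total variance
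$$
Q(X,L,w)=\|(XA-LK^T)\Sigma^{1/2}\|^2+\tau J(X,w).
$$
We need the Gauss--Markov theorem with its remainder.

\begin{lemma}[Completion of squares]\label{lem:GM}
For every $U\in\R^{s\times n}$ and $w\in\Delta$,
\begin{equation}\label{eq:squares}
Q(X,L,w)=2\langle UK,L\rangle-\tr UM(w)U^T+T_1+T_2,
\end{equation}
where
$$
T_1=\|(LK^T-XA-U\Sigma^{-1})\Sigma^{1/2}\|^2,\qquad T_2=\tau\sum_i\frac{\|x_i-\tau^{-1}w_iUa_i\|^2}{w_i}.
$$
Moreover $\min_XQ(X,L,w)=\tr LV(w)L^T$, and the unique minimizer is $L\hat X(w)$, with $\hat X(w)=\tau^{-1}K^TM(w)^{-1}A^T\Diag(w)$.
\end{lemma}

\begin{proof}
If $w_i=0$ and $x_i\ne0$ for some $i$, both sides of~\eqref{eq:squares} are infinite. Otherwise, expand the squares and use $\sum_ix_i^TUa_i=\langle XA,U\rangle$. This gives $T_1+T_2=Q-2\langle LK^T,U\rangle+\tr UM(w)U^T$, which is~\eqref{eq:squares}.

Now take $U=LK^TM(w)^{-1}$. The first two terms on the right of~\eqref{eq:squares} add up to $\tr LV(w)L^T$. The term $T_2$ vanishes only at $X=L\hat X(w)$. At that point $XA=U(M(w)-\Sigma^{-1})$, so $T_1$ vanishes too.
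\end{proof}

The function $Q$ is jointly convex, so we can afford to treat $L$ as a variable. Call a lower semicontinuous function $b:\R^{s\times r}\to\R\cup\{+\infty\}$ a \emph{potential} of the criterion $\Psi$ if
\begin{equation}\label{eq:potential}
\Psi(V)=\min_L\ \tr LVL^T+b(L)\qquad\text{for all }V\succ0 .
\end{equation}
Given a potential, define
\begin{align*}
\bar F(X,L)&=\|(XA-LK^T)\Sigma^{1/2}\|^2+b(L)+\tau\,\Omega_W(X)^2,\\
\ell_b(Z)&=\min_L\ \|(Z-LK^T)\Sigma^{1/2}\|^2+b(L),\\
F(X)&=\min_L\bar F(X,L)=\ell_b(XA)+\tau\,\Omega_W(X)^2 .
\end{align*}
By~\eqref{eq:potential}, $b(L)\ge\Psi(\varepsilon I)-\varepsilon\|L\|^2$ for every $\varepsilon>0$. Since $K$ has full column rank and $\Omega_W(X)\ge\|X\|$, the minimum defining $\ell_b$ is finite and attained, and $\bar F$ has compact sublevel sets.

\begin{proposition}\label{prop:reform}
Let $b$ be a potential of a criterion $\Psi$.
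\begin{itemize}
\item[(i)] If $X$ induces $w$, then $\Psi(V(w))\le F(X)$. We have $\min F=\rho$, and the solutions of~\eqref{eq:design} are precisely the designs induced by the minimizers of $F$.
\item[(ii)] If $b$ is convex, then $X\mapsto\ell_b(XA)$ is convex and differentiable. Its gradient is $2(XA-LK^T)\Sigma A^T$, where $L$ attains $\ell_b(XA)$, and this gradient is Lipschitz with constant $\Lambda=2\lambda_{\max}(A\Sigma A^T)$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Consider $Q(X,L,w)+b(L)$ for $w\in W$. By Lemma~\ref{lem:GM} and~\eqref{eq:potential}, its minimum over $(X,L)$ is attained and equals $\Psi(V(w))$. Its minimum over $(L,w)$ is $F(X)$. Since $L$ and $w$ occur in separate terms, the minimizing $w$ are the designs induced by $X$. This gives the inequality and $\min F=\rho$. A design is optimal if and only if it belongs to a minimizing triple $(X,L,w)$, that is, if and only if it is induced by a minimizer of $F$.

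(ii) Put $\tilde b(LK^T\Sigma^{1/2})=b(L)$, and $\tilde b=+\infty$ on matrices not of this form. Then $\tilde b$ is closed, proper and convex, and $\ell_b(Z)$ is the value at $Y=Z\Sigma^{1/2}$ of the Moreau envelope $\min_{Y'}\|Y-Y'\|^2+\tilde b(Y')$. This envelope is convex, with the $2$-Lipschitz gradient $2(Y-Y')$, where $Y'$ is the minimizer~\cite[Chapter~12]{BC17}. The chain rule concludes.
\end{proof}

Formula~\eqref{eq:SP} is the case where $b$ is the indicator of $\{I\}$, equal to $0$ at $I$ and $+\infty$ elsewhere. The two proofs above also apply to multiresponse experiments, where $a_i$ and $x_i$ are matrices with the same number of columns. We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $\Sigma$, $K$ and $\tau$, and let $\Psi$ be an information criterion. The following are equivalent.
\begin{itemize}
\item[(a)] $\Psi$ is concave on $\Sy^r_{++}$.
\item[(b)] Some loss is exact for $\Psi$.
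\item[(c)] There is a closed set $\mathcal L\subset\R^{r\times r}$ such that, for all $m$, $A$ and $W$,
\begin{equation}\label{eq:main}
\rho=\min_{X\in\R^{r\times m}}\ \Big\{\min_{L\in\mathcal L}\|(XA-LK^T)\Sigma^{1/2}\|^2+\tau\,\Omega_W(X)^2\Big\},
\end{equation}
the optimal designs are precisely those induced by the minimizers $X$, and every local minimizer is global.
\end{itemize}
If these conditions hold and $\Psi$ is invariant, then one can take
$$
\mathcal L=\{L\in\Sy^r_+:\ \tr L^2V\ge\Psi(V)\text{ for all }V\succ0\},
$$
and this set is convex. Problem~\eqref{eq:main} is then convex, and its first term has a $\Lambda$-Lipschitz gradient.
\end{theorem}

\begin{proof}
The proof uses the four lemmas of the next section. Since $\Psi$ is homogeneous, the function $b_\Psi$ in~\eqref{eq:bPsi} below is the indicator of the closed set $\{L:\tr LVL^T\ge\Psi(V)\ \forall V\succ0\}$. Thus (a) implies (c) by Lemmas~\ref{lem:exist} and~\ref{lem:local} and Proposition~\ref{prop:reform}(i). Taking $W=\Delta$ shows that (c) implies (b). Lemma~\ref{lem:converse} shows that (b) implies (a). The last assertions follow from Lemmas~\ref{lem:exist} and~\ref{lem:convex} and Proposition~\ref{prop:reform}.
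\end{proof}

\section{Convex analysis of the loss}\label{sec:convex}

\subsection{Concave criteria}

In this subsection $\Psi$ is a concave criterion, not necessarily homogeneous. Define
\begin{equation}\label{eq:bPsi}
b_\Psi(L)=\sup_{V\succ0}\ \Psi(V)-\tr LVL^T,\qquad L\in\R^{r\times r},
\end{equation}
and let $b_\Psi^+$ equal $b_\Psi$ on $\Sy^r_+$ and $+\infty$ elsewhere. Powers and quotients of vectors are taken entrywise.

\begin{lemma}[Existence]\label{lem:exist}
Both $b_\Psi$ and $b^+_\Psi$ are potentials of $\Psi$.
\end{lemma}

\begin{proof}
Both functions are lower semicontinuous, and $\Psi(V)\le\tr LVL^T+b_\Psi(L)$ by definition. Let $S$ be a supergradient of $\Psi$ at $V$. Monotonicity gives $S\succeq0$. For $L=S^{1/2}$, the supremum in~\eqref{eq:bPsi} is attained at $V$, so equality holds.
\end{proof}

The function $b_\Psi$ is convex and nonincreasing in $L^TL$, which does not make it convex in $L$. The next lemma obtains convexity in $L$ from the other property of a criterion, its convexity in $V^{-1}$.

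\begin{lemma}[Convexity]\label{lem:convex}
If $\Psi$ is invariant, then $b_\Psi^+$ is convex.
\end{lemma}

\begin{proof}
Put $\psi(v)=\Psi(\Diag v)$. The diagonal part of $V$ is the average of $DVD$ over the diagonal sign matrices $D$. Concavity and invariance therefore give $\Psi(V)\le\psi(\diag V)$. For $l\in\R^r_+$, it follows that
$$
b_\Psi(\Diag l)=\beta(l):=\sup_{v>0}\ \psi(v)-\sum_jl_j^2v_j .
$$
For $l>0$, substitute $v=u/l$:
$$
\beta(l)=\sup_{u>0}\ \Psi\big(\Diag(l/u)^{-1}\big)-\langle u,l\rangle .
$$
For fixed $u$, the matrix $\Diag(l/u)$ is linear in $l$, and $C\mapsto\Psi(C^{-1})$ is convex. So $\beta$ is convex on the open orthant, as a supremum of convex functions.

On $\R^r_+$, the function $\beta$ is lower semicontinuous and nonincreasing in each coordinate. Hence $\beta(l)=\lim_{\varepsilon\downarrow0}\beta(l+\varepsilon\mathbf 1)$, and $\beta$ is convex on $\R^r_+$. Extended by $+\infty$, it is a closed convex symmetric function on $\R^r$. By invariance, $b^+_\Psi(L)$ is the value of $\beta$ at the eigenvalues of the symmetric matrix $L$. We conclude by Davis's theorem: a closed convex symmetric function of the eigenvalues is a convex function of the matrix (\cite{Dav57}, \cite[Section~5.2]{BL06}).
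\end{proof}

Without invariance we still have the following.

\begin{lemma}[Local minimizers]\label{lem:local}
For $b=b_\Psi$, every local minimizer of $F$ is global.
\end{lemma}

\begin{proof}
Let $X$ be a local minimizer, let $L$ attain $\ell_b(XA)$, and let $w$ be induced by $X$. Write $L=OS^{1/2}$ with $O$ orthogonal and $S=L^TL$. The pair $(X,L)$ is a local minimizer of $\bar F$, and $\bar F(\cdot,L)$ is convex. Hence $(X,w)$ minimizes $Q(\cdot,L,\cdot)$ over $\R^{r\times m}\times W$. By Lemma~\ref{lem:GM}, $X=L\hat X(w)$, and $w$ minimizes $\tr SV(\cdot)$ over $W$.

Consider the convex function
$$
h(S')=\tr S'V(w)+\sup_{V\succ0}\{\Psi(V)-\tr S'V\},\qquad S'\succeq0 .
$$
For $S'$ near $S$ and $L'=OS'^{1/2}$, we have $h(S)=\bar F(X,L)\le\bar F(L'\hat X(w),L')\le h(S')$. So $S$ is a local, hence global, minimizer of $h$. Lemma~\ref{lem:exist} gives $F(X)=h(S)=\Psi(V(w))$.

Consequently the smooth function $M\mapsto\tr SK^TM^{-1}K+b(L)$ lies above the convex function $M\mapsto\Psi(K^TM^{-1}K)$ and touches it at $M(w)$. Any subgradient of the second function at $M(w)$ must equal the gradient of the first. The first-order condition satisfied by $w$ for $\tr SV(\cdot)$ therefore shows that $w$ solves~\eqref{eq:design}. Thus $F(X)=\rho$.
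\end{proof}

\paragraph{Kiefer's criteria.}
Replacing $\Psi$ by an increasing transform keeps the optimal designs, and can simplify the potential. For $-1\le p<1$, $p\neq 0$, take $\Psi(V)=\frac1p\tr V^p$. The supremum of $v^p/p-l^2v$ is reached at $v^{p-1}=l^2$, so
\begin{equation}\label{eq:bp}
b^+_\Psi(L)=\frac{1-p}{p}\,\tr L^{-2p/(1-p)},\qquad L\succeq0,
\end{equation}
with the value $+\infty$ at singular $L$ when $p>0$.

\paragraph{$D$-optimality.}
For $\Psi=\log\det$, the triangular parametrization of~\cite{SH15} avoids eigenvalues altogether. Set
\begin{equation}\label{eq:bD}
b(L)=-r-2\sum_j\log L_{jj}
\end{equation}
if $L$ is lower triangular with positive diagonal, and $b(L)=+\infty$ otherwise. We have $\tr R-\log\det R\ge r$ for $R\succ0$, with equality only at $R=I$. Apply this to $R=LVL^T$, which equals $I$ when $L^{-1}$ is the Cholesky factor of $V$. This shows that $b$ is a convex potential of $\log\det$.

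Let $V_0=K^T\Sigma K$. Replacing $K$ by $KV_0^{-1/2}$ shifts $\log\det V(w)$ by a constant, so assume $V_0=I$. With $Y=Z\Sigma K$, we have $\|(Z-LK^T)\Sigma^{1/2}\|^2=\|Z\Sigma^{1/2}\|^2-\|Y\|^2+\|Y-L\|^2$. The minimization over $L$ is entrywise. Its solution is $L_{jk}=Y_{jk}$ for $j>k$ and $L_{jj}=l(Y_{jj})$, and
\begin{gather}
\ell_b(Z)=\|Z\Sigma^{1/2}\|^2-\|Y\|^2+\sum_{j<k}Y_{jk}^2+\sum_j\eta(Y_{jj}),\label{eq:lossD}\\
l(y)=\tfrac12\big(y+\sqrt{y^2+4}\big),\qquad \eta(y)=l(y)^{-2}-2\log l(y)-1.\label{eq:eta}
\end{gather}
With $K=\Sigma=I$, Proposition~\ref{prop:reform} yields~\eqref{eq:Dintro}.

\paragraph{Compound criteria.}
Let $\Psi(V)=\sum_j\alpha_j\Psi^{(j)}(K_j^TVK_j)$, where $\alpha_j>0$, $K_j$ has full column rank, and $\Psi^{(j)}$ has a convex potential $b_j$. Put $b(L)=\sum_j\alpha_jb_j(L_j)$ when $L$ is the vertical stack of the blocks $\sqrt{\alpha_j}L_jK_j^T$, and $b(L)=+\infty$ otherwise. This is a convex potential of $\Psi$, although $\Psi$ need not be invariant.

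\subsection{Necessity of concavity}

The negative results use only regression vectors of the form $a_i=\sqrt\tau Kc_i$, with $c_i\in\R^r$. Put $B(w)=\sum_iw_ic_ic_i^T$, and recall that $V_0=K^T\Sigma K$. From $M(w)\Sigma K=K(I+B(w)V_0)$ we get
\begin{equation}\label{eq:reduced}
V(w)^{-1}=V_0^{-1}+B(w).
\end{equation}
With $\tilde\ell(Z)=\tau^{-1}\ell(\sqrt\tau ZK^T)$, Problem~\eqref{eq:GL} divided by $\tau$ reads
\begin{equation}\label{eq:GLred}
\min_X\ \tilde\ell\Big(\sum_ix_ic_i^T\Big)+\Omega(X)^2 .
\end{equation}
The proof below recovers the level sets of a criterion from its optimal designs. It is in the spirit of the recovery of preferences from demand in economics~\cite{MC77}.

\begin{lemma}[Necessity]\label{lem:converse}
An information criterion that has an exact loss is concave.
\end{lemma}

\begin{proof}
Let $\ell$ be exact for $\Psi(V)=1/\phi(V^{-1})$. By~\eqref{eq:reduced}, the optimal designs maximize $\varphi(B(w))$, where $\varphi(B)=\phi(V_0^{-1}+B)$. Superadditivity gives
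\begin{equation}\label{eq:super}
\varphi(B)\ge\varphi(0)+\phi(B)>\varphi(0)\qquad\text{for }B\succ0 .
\end{equation}
For $B\succ0$, define
$$
G(B)=\inf_Z\ \tilde\ell(Z)+\tr ZB^{-1}Z^T .
$$
If $B=B(w)\succ0$ and $Z=\sum_ix_ic_i^T$, then
$$
J(X,w)=\tr ZB^{-1}Z^T+\sum_i\|x_i-w_iZB^{-1}c_i\|^2/w_i .
$$
For each $Z$ the last sum can be made zero, so
\begin{equation}\label{eq:GJ}
G(B(w))=\inf_X\ \tilde\ell\Big(\sum_ix_ic_i^T\Big)+J(X,w).
\end{equation}

\emph{Step 1: $G$ is minimized on supporting half-spaces.}
Let $B_0\succ0$, and let $H$ be a supergradient of $\phi$ at $V_0^{-1}+B_0$. Monotonicity and homogeneity give
\begin{equation}\label{eq:euler}
H\succeq0,\qquad \langle H,V_0^{-1}+B_0\rangle=\varphi(B_0)>0 .
\end{equation}
We claim that $G(B_0)$ is finite and attained at some $Z\ne0$, and that
\begin{equation}\label{eq:half}
G(B_0)\le G(B_1)\quad\text{whenever } B_1\succ0\text{ and }\langle H,B_1\rangle\le\langle H,B_0\rangle .
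\end{equation}
For $B\succ0$, choose an orthonormal basis $o_1,\dots,o_r$ with no vector in the proper subspace $\ker HB^{1/2}$. Put
$$
\omega_j=\frac{o_j^TB^{1/2}HB^{1/2}o_j}{\langle H,B\rangle}>0,\qquad c_j=\frac{B^{1/2}o_j}{\sqrt{\omega_j}} .
$$
Then $\sum_j\omega_j=1$, $\sum_j\omega_jc_jc_j^T=B$ and $c_j^THc_j=\langle H,B\rangle$. Take as design space the $2r$ vectors obtained from $B_0$ and $B_1$, together with the zero vector. It carries designs $w^0,w^1$ with $B(w^0)=B_0$ and $B(w^1)=B_1$. Every design satisfies $\langle H,B(w)\rangle\le\langle H,B_0\rangle$, so $w^0$ is optimal. By~\eqref{eq:super}, the design concentrated on the zero vector is not optimal.

By exactness, $w^0$ is induced by a solution $X$ of~\eqref{eq:GLred}. We have $X\neq0$, because $0$ induces every design. Let $\nu$ be the finite optimal value of~\eqref{eq:GLred} and $Z=\sum_ix_ic_i^T$. By~\eqref{eq:GJ}, $G(B_0)\ge\nu$ and $G(B_1)\ge\nu$. On the other hand,
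$$
\nu=\tilde\ell(Z)+J(X,w^0)\ge\tilde\ell(Z)+\tr ZB_0^{-1}Z^T\ge G(B_0).
$$
So equality holds throughout, and $Z\ne0$ because $J(X,w^0)>0$. This proves the claim.

\emph{Step 2: regularity.}
The function $R\mapsto G(R^{-1})$ is a finite infimum of affine functions. It is therefore concave and continuous on $\Sy^r_{++}$. For each $B\succ0$, fix $Z_B\ne0$ attaining $G(B)$, and let $q_B(B')=\tr Z_BB'^{-1}Z_B^T$. Then
\begin{equation}\label{eq:touch}
G(B')-G(B)\le q_B(B')-q_B(B)\qquad\text{for all }B'\succ0 .
\end{equation}
In particular $G(uB)<G(B)$ for $u>1$.

Let $H$ be any supergradient of $\phi$ at $V_0^{-1}+B$. By~\eqref{eq:half} and~\eqref{eq:touch}, $B$ minimizes $q_B$ over the matrices $B'\succ0$ with $\langle H,B'-B\rangle\le0$. Hence the nonzero matrix $-\nabla q_B(B)=B^{-1}Z_B^TZ_BB^{-1}$ is a positive multiple of $H$. Together with~\eqref{eq:euler}, this determines $H$. A concave function with a unique supergradient at each point of an open convex set is $C^1$ there~\cite[Section~25]{Roc70}. Thus $\varphi$ is $C^1$ on $\Sy^r_{++}$, and $\nabla q_B(B)$ is parallel to $\nabla\varphi(B)$.

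\emph{Step 3: $G$ is a strictly decreasing function of $\varphi$.}
Let $B_0,B_1\succ0$ satisfy $\varphi(B_0)=\varphi(B_1)$, and put $B_t=(1-t)B_0+tB_1$ for $t\in[0,1]$. By~\eqref{eq:euler} and~\eqref{eq:super}, the function $u\mapsto\varphi(uB_t)$ has positive derivative and maps $(0,\infty)$ onto $(\varphi(0),\infty)$. The implicit function theorem gives a $C^1$ curve $\Gamma(t)=u(t)B_t$ from $B_0$ to $B_1$ along which $\varphi$ is constant. Then $\langle\nabla\varphi(\Gamma(t)),\Gamma'(t)\rangle=0$, so Step~2 yields
$$
G(\Gamma(t+h))-G(\Gamma(t))\le o(h)\qquad\text{as }h\downarrow0 .
$$
A continuous function whose upper right Dini derivative is everywhere nonpositive is nonincreasing. So $G(B_1)\le G(B_0)$, and equality follows by symmetry.

If instead $\varphi(B_0)<\varphi(B_1)$, choose $u>1$ with $\varphi(uB_0)=\varphi(B_1)$. Then $G(B_1)=G(uB_0)<G(B_0)$.

\emph{Step 4: removing the prior.}
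Let $R$ be a convex combination of $R_0,R_1\succ0$. Concavity gives $G(R^{-1})\ge\min_jG(R_j^{-1})$, so $\varphi(R^{-1})\le\max_j\varphi(R_j^{-1})$ by Step~3. Apply this to $\varepsilon R_0$ and $\varepsilon R_1$, and multiply by $\varepsilon$. Since
$$
\varepsilon\,\varphi\big((\varepsilon R)^{-1}\big)=\phi(\varepsilon V_0^{-1}+R^{-1})\longrightarrow1/\Psi(R)\qquad\text{as }\varepsilon\downarrow0,
$$
we obtain $\Psi(R)\ge\min_j\Psi(R_j)$. Finally, $(R_0+R_1)/(\Psi(R_0)+\Psi(R_1))$ is a convex combination of the two matrices $R_j/\Psi(R_j)$, at which $\Psi$ equals $1$. Hence $\Psi$ is superadditive. Being homogeneous, it is concave.
\end{proof}

\subsection{The best group lasso for a convex criterion}

Let $\Psi$ now be an invariant information criterion that is convex in $V$, such as $\Psi_p$ with $p\ge1$. When no exact loss exists, one may still look for a loss that gives efficient designs. We show that the least squares loss of~\cite{SP19} is the best choice in the worst case. With $\psi(v)=\Psi(\Diag v)$, define for positive $t\in\R^r$
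$$
\kappa(t)=\inf\Big\{\psi(t^2/\omega):\ \omega>0,\ \sum_j\omega_j=1\Big\},\qquad e(\Psi)=\inf_{t>0}\frac{\kappa(t)}{\|t\|_1\,\psi(t)} .
$$
Part (i) below is a bound of a familiar type, obtained from the equivalence theorem (compare~\cite{Har04}). The main point is the matching bound (ii), valid for all losses.

\begin{theorem}\label{thm:minimax}
Let $\Psi$ be a convex invariant information criterion.
\begin{itemize}
\item[(i)] For all $A$ and $W$, every Bayes $A_K$-optimal design has $\Psi$-efficiency at least $e(\Psi)$.
\item[(ii)] For every loss $\ell$ and every $\varepsilon>0$, there is $A\in\R^{r\times n}$ for which each solution of~\eqref{eq:GL} induces a design of $\Psi$-efficiency at most $e(\Psi)+\varepsilon$.
\item[(iii)] We have $e(\Psi_\infty)=2/(1+\sqrt r)$. For $1\le p<\infty$, we have $r^{-\alpha}\le e(\Psi_p)\le4r^{-\alpha}$, where $\alpha=(p-1)/(2p)$.
\end{itemize}
\end{theorem}

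\begin{proof}
(i) Let $w^*$ be $A_K$-optimal, let $w\in W$, and put $C=V(w)^{-1}$. Work in an orthonormal basis in which $V(w^*)=\Diag t$. By the concavity of $w\mapsto V(w)^{-1}$, the function $h\mapsto\tr\big((1-h)V(w^*)^{-1}+hC\big)^{-1}$ is minimized over $[0,1]$ at $h=0$. Differentiating gives $\sum_jt_j^2C_{jj}\le\|t\|_1$. So the positive numbers $\omega_j=t_j^2C_{jj}/\|t\|_1$ have sum at most $1$. Averaging over sign matrices and using $V(w)_{jj}\ge1/C_{jj}$, we get
$$
\Psi(V(w))\ge\psi(\diag V(w))\ge\frac{\psi(t^2/\omega)}{\|t\|_1}\ge\frac{\kappa(t)}{\|t\|_1}\ge e(\Psi)\,\Psi(V(w^*)).
$$

(ii) The ratio defining $e(\Psi)$ is upper semicontinuous and symmetric in $t$. So it is less than $e(\Psi)+\varepsilon$ at some $t$ with $t_1>\dots>t_r>0$. Fix $\gamma>0$. For each permutation $\pi$, consider the design space $c_i=\gamma\, \mathbf e_{\pi(i)}/t_i$, $i=1,\dots,r$, where the $\mathbf e_j$ are the unit vectors. The substitution $x_i=t_iz_{\pi(i)}/\gamma$ turns~\eqref{eq:GLred} into
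$$
\min_{Z=[z_1,\dots,z_r]}\ \tilde\ell(Z)+\gamma^{-2}\Big(\sum_it_i\|z_{\pi(i)}\|\Big)^2 .
$$
Choose $\pi$ for which this minimum is smallest. Every solution then satisfies $\|z_{\pi(1)}\|\le\dots\le\|z_{\pi(r)}\|$. Indeed, otherwise we could keep $Z$, exchange two values of $\pi$, and strictly lower the objective. So the solution induces a design $w$ for which $w_i/t_i$ is nondecreasing in $i$. (If $Z=0$, take $w=t/\|t\|_1$.)

Relabel the coordinates by $\pi$, which leaves $\Psi$ unchanged, and let $\mu=\lambda_{\max}(V_0^{-1})$. By~\eqref{eq:reduced},
$$
V(w)^{-1}\preceq\gamma^2\Diag(u/t^2),\qquad u=w+\gamma^{-2}\mu t_1\,t .
$$
The ratios $u_i/t_i$ are nondecreasing, and $\|u\|_1=1+\delta$ with $\delta=\gamma^{-2}\mu t_1\|t\|_1$. By the Cauchy--Schwarz inequality, for each $k\le r$,
$$
\sum_{i\le k}\frac{t_i^2}{u_i}\ \ge\ \frac{\sum_{i\le k}t_i}{\sum_{i\le k}u_i}\,\sum_{i\le k}t_i\ \ge\ \frac{\|t\|_1}{1+\delta}\sum_{i\le k}t_i .
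$$
Thus $t^2/u$ weakly majorizes $\|t\|_1t/(1+\delta)$. A symmetric, convex, nondecreasing function is monotone for weak majorization~\cite[Chapter~3]{MOA11}, so $\gamma^2\Psi(V(w))\ge\|t\|_1\psi(t)/(1+\delta)$.

On the other hand, $V(\omega)\preceq B(\omega)^{-1}$ for every positive design $\omega$, so $\gamma^2\rho\le\kappa(t)$. The efficiency of $w$ is therefore at most $(1+\delta)\kappa(t)/(\|t\|_1\psi(t))$. This is less than $e(\Psi)+\varepsilon$ for large $\gamma$.

(iii) Define $q$ by $2/q=1+1/p$, so that $\alpha=1-1/q$. H\"older's inequality gives $\|t\|_q^2\le\|t^2/\omega\|_p\|\omega\|_1$, with equality when $\omega$ is proportional to $t^q$. Hence $\kappa(t)=\|t\|_q^2$. The lower bound follows from $\|t\|_q\ge\|t\|_p$ and $\|t\|_q\ge r^{-\alpha}\|t\|_1$. For the upper bound, take $t=(1,z,\dots,z)$ with $z=r^{-1/q}$. Then $\|t\|_q^2\le4$, $\|t\|_p\ge1$ and $\|t\|_1\ge r^\alpha$.

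For $p=\infty$, the case $r=1$ is trivial. For $r\geq2$, normalize $t_1=\|t\|_\infty=1$. Replacing the other entries by their mean $z$ does not increase the ratio, which becomes $(1+(r-1)z^2)/(1+(r-1)z)$. Its minimum is attained at $z=1/(1+\sqrt r)$ and equals $2z$.
\end{proof}

\section{Algorithms}\label{sec:algos}

\subsection{Proximal decomposition methods}

Assume that $b$ is convex and $A\neq 0$. The gradient of the loss is given by Proposition~\ref{prop:reform}(ii). It requires a minimization over $L$ whose size does not depend on $m$. For $D$-optimality this step is explicit. When $m\ge n$, a gradient then costs $O(rnm)$ operations after preprocessing, with no matrix inversion or factorization.

For the penalty, minimize $\frac12\|X-Y\|^2+\frac t2J(X,w)$ first over $X$. This shows that the proximity operator of $\frac t2\Omega_W^2$ at $Y$ has columns
$$
x_i=\frac{w_i}{w_i+t}\,y_i,\qquad\text{where } w \text{ minimizes }\sum_i\frac{\|y_i\|^2}{w_i+t}\text{ over }W .
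$$
For $W=\Delta$ it is computed in~\cite{SP19}. The relaxation of designs without replication is $W=\{w\in\Delta:w_i\le1/N\}$. In that case $\Omega_W/\sqrt N$ is the $N$-support norm~\cite{AFS12} of the vector of column norms, and $w$ is found in $O(m\log m)$ operations~\cite{MPS16}.

We first record an accelerated rate that is the same for all the criteria concerned.

\begin{proposition}
Use either the convex loss of Theorem~\ref{thm:main} for a concave invariant information criterion, or the loss~\eqref{eq:lossD} for $\Psi_0$. Run FISTA on $F$ with step $1/\Lambda$ from $X_0=0$, and let $\bar w=\max_{w\in W}\|w\|_\infty$. For $k\geq1$, every design induced by $X_k$ has efficiency at least
$$
1-\varepsilon_k,\qquad \varepsilon_k=\frac{4\bar w\,\lambda_{\max}(A\Sigma A^T)}{\tau\,(k+1)^2}.
$$
\end{proposition}

\begin{proof}
By~\cite[Theorem~4.4]{BT09}, $F(X_k)-\min F\le2\Lambda\|X^*\|^2/(k+1)^2$ for any minimizer $X^*$. Also $\|X^*\|^2\le\bar w\,\Omega_W(X^*)^2$. In the first case the loss is nonnegative, so $\tau\Omega_W(X^*)^2\le\rho$. By Proposition~\ref{prop:reform}(i), the efficiency is at least $1/(1+\varepsilon_k)$. In the second case, a minimizing triple satisfies $L^*V(w^*)L^{*T}=I$, so $\tau\Omega_W(X^*)^2\le Q(X^*,L^*,w^*)=r$. The gap in $\log\det$ is then at most $r\varepsilon_k$, and the efficiency is at least $e^{-\varepsilon_k}$.
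\end{proof}

Linear rates need some curvature. Call a convex potential $b$ \emph{regular} if $b(L)=b_0(\Pi L)$ on an affine space $\mathcal S$ and $b=+\infty$ off $\mathcal S$, where $\Pi$ is linear and $b_0$ is strongly convex on bounded convex subsets of its domain. The following potentials are regular.
\begin{itemize}
\item The indicator of $\{I\}$, with $\mathcal S=\{I\}$.
\item The potential~\eqref{eq:bD}, with $\mathcal S$ the lower triangular matrices and $\Pi=\diag$.
\item The potential~\eqref{eq:bp} for $|p|<1$, with $\mathcal S$ the symmetric matrices and $\Pi$ the identity. The scalar function has second derivative $2\frac{1+p}{1-p}l^{-2/(1-p)}$. It thus remains convex on any interval $[0,R]$ after subtraction of a small multiple of $l^2$, and Davis's theorem applies.
\item Compounds of the above.
\end{itemize}
Error bounds for the ordinary group lasso are proved in~\cite{Tse10,ZS17}. Here the identity~\eqref{eq:squares} gives a direct argument, which needs neither uniqueness of the optimal design nor strict complementarity.

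\begin{lemma}[Quadratic growth]\label{lem:QG}
Let $b$ be regular and let $W$ be a polytope. For each $\bar\delta>0$ there is $c>0$ such that
$$
\dist\big((X,L),\arg\min\bar F\big)^2\le c\,\big(\bar F(X,L)-\rho\big)\qquad\text{whenever }\bar F(X,L)\le\rho+\bar\delta .
$$
The corresponding inequality holds for $F$.
\end{lemma}

\begin{proof}
Let $(L^*,w^*)$ minimize $\tr LV(w)L^T+b(L)$ over all $L$ and $w\in W$, and put $U=L^*K^TM(w^*)^{-1}$. The first-order conditions in $L$ and in $w$ read
\begin{align*}
T_3(L)&:=b(L)-b(L^*)+2\langle UK,L-L^*\rangle\ge0&&\text{for all }L,\\
T_4(w)&:=\tr U\big(M(w^*)-M(w)\big)U^T\ge0&&\text{for all }w\in W.
\end{align*}
Since $\rho=2\langle UK,L^*\rangle-\tr UM(w^*)U^T+b(L^*)$, the identity~\eqref{eq:squares} becomes
\begin{equation}\label{eq:four}
Q(X,L,w)+b(L)-\rho=T_1+T_2+T_3+T_4 .
\end{equation}
Consider the polyhedron
$$
\mathcal P=\{(L,w)\in\mathcal S\times W:\ UM(w)=LK^T,\ \Pi L=\Pi L^*,\ T_4(w)=0\},
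$$
which contains $(L^*,w^*)$. For $(L',w')\in\mathcal P$, define $X'$ by $x'_i=\tau^{-1}w'_iUa_i$. Then $T_1=T_2=T_4=0$ at $(X',L',w')$. On the affine space $\{L\in\mathcal S:\Pi L=\Pi L^*\}$, the function $T_3$ is affine, nonnegative and zero at $L^*$, so it vanishes identically. By~\eqref{eq:four}, $(X',L')$ minimizes $\bar F$.

Now let $\delta=\bar F(X,L)-\rho\le\bar\delta$, and let $w$ be induced by $X$. Each $T_j$ in~\eqref{eq:four} is at most $\delta$. The constants below depend only on the instance and on $\bar\delta$. From $T_2\le\delta$ and $w_i\le1$, we get $x_i-\tau^{-1}w_iUa_i=O(\sqrt\delta)$. With $T_1\le\delta$, this gives
$$
LK^T-UM(w)=(LK^T-XA-U\Sigma^{-1})+\sum_i(x_i-\tau^{-1}w_iUa_i)a_i^T=O(\sqrt\delta).
$$
The sublevel set of $\bar F$ is bounded, so regularity provides $\mu>0$ with
$$
0\le T_3\big(\tfrac12(L+L^*)\big)\le\tfrac12T_3(L)-\mu\|\Pi(L-L^*)\|^2 .
$$
Hence $\Pi(L-L^*)=O(\sqrt\delta)$. Finally, $0\le T_4(w)\le\sqrt{\bar\delta\delta}$.

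By Hoffman's bound~\cite{Hof52}, the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. So some $(L',w')\in\mathcal P$ lies within $O(\sqrt\delta)$ of $(L,w)$. The associated $X'$ lies within $O(\sqrt\delta)$ of $X$, which proves the inequality. For $F$, take $L$ attaining $\ell_b(XA)$.
\end{proof}

\begin{proposition}\label{prop:FB}
Let $b$ be regular and let $W$ be a polytope. Along the forward-backward iteration with step $1/\Lambda$, the gap $F(X_k)-\rho$ decreases geometrically.
\end{proposition}

\begin{proof}
We use a standard argument, see~\cite{BNPS17}. Let $\delta_k=F(X_k)-\rho$, $d_k=\|X_{k+1}-X_k\|$ and $f(X)=\ell_b(XA)$. Optimality of the proximal step shows that
$$
g=\nabla f(X_{k+1})-\nabla f(X_k)-\Lambda(X_{k+1}-X_k)
$$
is a subgradient of $F$ at $X_{k+1}$. Together with the descent lemma, this gives
\begin{equation}\label{eq:two}
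\delta_k-\delta_{k+1}\ge c_1d_k^2,\qquad \|g\|\le c_2d_k,
\end{equation}
with $c_1=\Lambda/2$ and $c_2=2\Lambda$. Convexity and Lemma~\ref{lem:QG} yield $\delta_{k+1}\le\|g\|\sqrt{c\,\delta_{k+1}}$. Hence $\delta_{k+1}\le c_3(\delta_k-\delta_{k+1})$ with $c_3=cc_2^2/c_1$, that is, $\delta_{k+1}\le\frac{c_3}{1+c_3}\delta_k$.
\end{proof}

\subsection{Block coordinate descent}

Let $W=\Delta$, and view $\bar F$ as a function of the $m+1$ blocks $L,x_1,\dots,x_m$. A \emph{sweep} minimizes $\bar F$ exactly over each block once, in an order that may change between sweeps. The update of $x_i$ is the soft thresholding formula of~\cite[Proposition~4.1]{SP19}, with $LK^T$ in place of $K^T$. For $D$-optimality, the update of $L$ is the entrywise formula given before~\eqref{eq:lossD}.

For the trace, convergence without a rate is proved in~\cite[Proposition~4.2]{SP19}. A geometric rate in expectation for a different method, a randomized vertex exchange on the weights, was recently obtained by Harman~\cite{Har27}.

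\begin{proposition}
Let $b$ be regular, and let $z_k=(X_k,L_k)$ be the point reached after $k$ sweeps from a point where $\bar F$ is finite. Then $\bar F(z_k)-\rho$ decreases geometrically. It bounds the optimality gap of every design induced by $X_k$.
\end{proposition}

\begin{proof}
The last statement follows from Proposition~\ref{prop:reform}(i). For the first, by the proof of Proposition~\ref{prop:FB}, it suffices to verify~\eqref{eq:two} for $\bar F$, with $d_k=\|z_{k+1}-z_k\|$ and some $g\in\partial\bar F(z_{k+1})$.

The function $\bar F$ is $2\tau$-strongly convex in each $x_i$, and $2\lambda_{\min}(V_0)$-strongly convex in $L$. Summing the decreases over a sweep gives the first inequality, with $c_1=\min\{\tau,\lambda_{\min}(V_0)\}$.

Let $\bar f$ be the least squares term of $\bar F$. Let $z^{(i)}=(X^{(i)},L^{(i)})$ be the point just after the update of $x_i$, and $z^{(0)}$ the point just after the update of $L$. Block optimality gives
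$$
-\nabla_L\bar f(z^{(0)})\in\partial b(L_{k+1}),\qquad \nabla_{x_i}\bar f(z^{(i)})+2\tau\,\Omega(X^{(i)})\,v_i=0,
$$
where $v_i$ is a subgradient of $\|\cdot\|$ at the $i$th column of $X_{k+1}$. The matrix $2\Omega(X_{k+1})[v_1,\dots,v_m]$ is a subgradient of $\Omega^2$ at $X_{k+1}$. So $\bar F$ has a subgradient $g$ at $z_{k+1}$ with blocks
\begin{align*}
g_0&=\nabla_L\bar f(z_{k+1})-\nabla_L\bar f(z^{(0)}),\\
g_i&=\nabla_{x_i}\bar f(z_{k+1})-\nabla_{x_i}\bar f(z^{(i)})+2\tau\big(\Omega(X_{k+1})-\Omega(X^{(i)})\big)v_i .
\end{align*}
Both $\nabla\bar f$ and $\Omega$ are Lipschitz, $\|v_i\|\le1$, and $\|z_{k+1}-z^{(i)}\|\le d_k$. Hence $\|g\|\le c_2d_k$, with $c_2$ independent of $k$ and of the order of the blocks.
\end{proof}

\section{Conclusion}

An information criterion has an exact squared group lasso reformulation if and only if it is concave in the covariance matrix. For concave invariant criteria and their compounds, the reformulation is convex under any convex constraints on the weights, and its loss is as smooth as the least squares loss of Sagnol and Pauwels. For convex invariant criteria, their loss already has the best possible worst-case efficiency.

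For a general concave criterion without invariance, we have shown only that all local minima are global. We do not know whether a convex loss always exists in that case. The linear rates of Section~\ref{sec:algos} depend on the instance through a Hoffman constant, and we have not compared the algorithms numerically with existing methods.

\end{document}
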